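\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CC}{\operatorname{CCdim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tops}[2]{\langle\!\langle #1\rangle\!\rangle_{#2}}

\title{Symmetric Multiclass Losses:\\ Convex Calibration Dimension up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

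\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines, up to a universal constant factor, the \emph{convex calibration dimension} of every bounded multiclass loss that is invariant under renaming the labels. This dimension is the least number of real outputs of a calibrated convex surrogate. For symmetric losses with $n$ labels, the known general bounds can be as far apart as a constant and $n-1$. We prove that if the \emph{feasible subspace} lower bound of Ramaswamy and Agarwal equals $k$, then a calibrated convex surrogate with $8k+6$ outputs exists. The coefficient $8$ cannot be replaced by a number below $2$. The surrogate depends only on $n$ and $k$, and the target loss enters through the link alone. The proof has two parts. First, an optimal prediction is shown to be determined by at most $k$ \emph{heavy} labels and their probabilities, which may be arbitrarily small. Second, an adaptive search for these labels is expressed as the minimization of one jointly convex loss. The result extends to infinite prediction sets and to labels of several types. It is applied to set-valued classification, shortlists with a fallback, and top-$N$ classification with rejection.
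\end{abstract}

\section{Introduction}
A \emph{multiclass loss} specifies the cost of each prediction when the true label is one of $n$ alternatives. Such a loss is usually hard to minimize directly. A learner therefore fits a function with values in $\R^d$ by minimizing a convex \emph{surrogate}, and converts the fitted values into predictions with a \emph{link}. For finitely many predictions, this procedure is consistent exactly when the surrogate is \emph{calibrated} (see \citep{Zhang04,TB07,RA16}).

From the modeling perspective, $d$ is the number of functions that have to be learned. \citet{RA16} call the least possible $d$ the \emph{convex calibration dimension} of the loss. Estimating the whole conditional distribution gives $d=n-1$. When $n$ is large, one wants to know which losses allow a much smaller value.

Two general bounds are available, both from \citep{RA16}: 1) the affine dimension of the loss matrix is an upper bound, and 2) a quantity $k$, computed from the feasible subspaces of the sets on which a prediction is optimal, is a lower bound. They nearly agree when all predictions are tied at a distribution of full support \citep[Theorem 18]{RA16}. \citet{FFW21} derive the lower bound through property elicitation and extend it to continuous targets. Characterizing the dimension, and constructing surrogates that attain it, is left open in these works.

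Further results concern particular losses or other requirements. \citet{RTA18} obtain $\lceil\log_2 n\rceil$ outputs for classification with a rejection cost of at most $1/2$. \citet{Zhang26a,Zhang26b} finds the order of the dimension for the multilabel $F_1$ and Jaccard losses. \citet{FFW20} study polyhedral surrogates. \citet{AA15} and \citet{NWKF24} reduce the dimension by restricting the conditional distributions.

This paper considers \emph{symmetric} losses, i.e., losses that do not depend on the names of the labels. Examples are the $0$--$1$ loss, top-$N$ losses, losses with a reject option, set-valued losses that charge for the size of the set, and losses that depend on the rank of the true label in a list. The gap between the two general bounds is already as wide as possible in this class. For set-valued prediction with a fixed price per label, the lower bound is a constant and the upper bound is $n-1$.

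\paragraph{Contribution.}
We prove that every symmetric loss with finitely many predictions satisfies
\[
k\;\le\;\CC\;\le\;\min\{n-1,\;8k+6\},
\]
see Theorem~\ref{th:main}. Thus the feasible subspace bound has the right order on the entire class. No assumption is made on the conditional distribution. A single convex, Lipschitz surrogate on $\R^{8k+6}$ serves all symmetric losses with the given $n$ and $k$.

The structural part of the proof is an identity for the Bayes risk (see Theorem~\ref{th:cond}). Keep the probabilities above a certain distribution-dependent threshold, and merge the remaining mass into equal atoms, so that at most $k+1$ atoms are left. This operation does not change the Bayes risk. The identity also characterizes $k$, makes it computable by linear programming, and extends it to infinite prediction sets.

The constructive part recovers the labels above the threshold. The threshold can be arbitrarily small, so the search has to adapt to the scale of the distribution. We give a search with $4k+3$ steps (see Proposition~\ref{prop:detect}). We then show that its equations follow from the optimality conditions of a jointly convex loss (see Proposition~\ref{prop:convex}).

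Finally, we evaluate the bounds for three families of losses. For set-valued classification we also prove the lower bound $2k$ (see Proposition~\ref{prop:two}), so a constant factor in the main theorem is unavoidable. The best coefficient, which lies between $2$ and $8$, is not determined here.

\paragraph{Outline.}
Section~\ref{sec:form} defines losses, surrogates, and calibration. Section~\ref{sec:support} introduces the support number of a loss and proves the identity for the Bayes risk. Section~\ref{sec:recovery} builds the surrogate and proves the main theorem. Section~\ref{sec:cases} contains the applications, and Section~\ref{sec:concl} concludes. Classical tools and the longer proofs are collected in the Appendices.

\section{Calibration Formulations}\label{sec:form}
This section fixes the setting. Let $[n]=\{1,\dots,n\}$ be the set of labels and $\Delta$ the simplex of distributions on it. We write $[a]_+=\max\{a,0\}$ and denote by $\|p\|_0$ the number of nonzero entries of $p$. A vector is \emph{$s$-sparse} if $\|p\|_0\le s$.

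\subsection{Target Losses}
We identify a prediction with the vector of its costs on the $n$ labels.

\begin{Def}[Loss and Bayes Risk]
A \emph{loss} is a nonempty compact set $\cR\subset\R^n_+$. Its \emph{Bayes risk} is
\[
G(p)=\min_{r\in\cR}\ip{p}{r},\qquad p\in\Delta .
\]
A prediction $r$ is \emph{optimal} at $p$ if $\ip pr=G(p)$, and $Q_r$ denotes the set of such $p$. The loss is \emph{symmetric} if $G$ is invariant under permutations of the coordinates.
\end{Def}

The function $G$ is concave and continuous. Every permutation-invariant set $\cR$ is a symmetric loss. Finite sets $\cR$ are the loss matrices of \citet{RA16}.

\begin{rem}[Optimality along a segment]\label{rem:segment}
Suppose that $G$ is constant on a segment and that $r$ is optimal at a relative interior point of it. Then $r$ is optimal on the whole segment. Indeed, $q\mapsto\ip qr-G(q)$ is affine and nonnegative there, and it vanishes at a relative interior point.
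\end{rem}

\subsection{Surrogates and Their Dimension}
\begin{Def}[Calibrated Convex Surrogate]\label{def:cal}
A \emph{convex surrogate of dimension $d$} is a map $L=(L_1,\dots,L_n):\cU\to\R^n_+$ with convex components, where $\cU\subseteq\R^d$ is nonempty and convex. Put $B(p)=\inf_{u\in\cU}\ip{p}{L(u)}$. The surrogate is \emph{calibrated} for $\cR$ if there is a link $\psi:\cU\to\cR$ such that, for every $p\in\Delta$ and every sequence $(u_i)$ in $\cU$,
\[
\ip{p}{L(u_i)}\to B(p)\quad\Longrightarrow\quad\ip{p}{\psi(u_i)}\to G(p).
\]
The least dimension of a calibrated convex surrogate is denoted by $\CC(\cR)$.
\end{Def}

For finite $\cR$ this is equivalent to the definition in \citep{RA16}. Estimating $p$ by least squares and predicting optimally for the estimate shows that $\CC(\cR)\le n-1$.

\begin{Def}[Feasible Subspace Bound, \citep{RA16}]
For a convex set $Q$ and $p\in Q$, let $\mu_Q(p)$ be the dimension of the space of vectors $e$ such that $p\pm\gamma e\in Q$ for some $\gamma>0$. For a finite loss put
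\[
k(\cR)=\max\big\{\|p\|_0-\mu_{Q_r}(p)-1 \;\big|\; r\in\cR,\ p\in Q_r\big\}.
\]
\end{Def}

\citet[Theorem 16]{RA16} proved that $\CC(\cR)\ge k(\cR)$.

\section{Support Number Framework}\label{sec:support}
This section introduces the support number, which is defined for finite and infinite losses alike. For symmetric losses it identifies the part of a distribution that a learner has to recover.

\subsection{Support Number and the Lower Bound}
\begin{Def}[Support Number]
The \emph{support number} $\sigma(\cR)$ is the least $s\in[n]$ such that every $p\in\Delta$ is a finite convex combination $p=\sum_i\lambda_iq_i$ of $s$-sparse distributions with
\begin{equation}\label{eq:mix}
G(p)=\sum_i\lambda_iG(q_i).
\end{equation}
\end{Def}

The next proposition is a version of the lower bounds of \citet{RA16} and \citet{FFW21}. It allows infinitely many predictions and does not require the surrogate to attain its infimum.

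\begin{Prop}[Lower Bound]\label{prop:lower}
Every loss satisfies $\CC(\cR)\ge\sigma(\cR)-1$.
\end{Prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Top Sums and Condensation}
Fix $s\in[n]$. For $m\in\R^n_+$, let $m_{(1)}\ge\dots\ge m_{(n)}$ be its ordered entries, with $m_{(0)}=\infty$, and let $\tops mj=m_{(1)}+\dots+m_{(j)}$. These top sums satisfy
\begin{equation}\label{eq:dual}
\sum_{y}[m_y-t]_+=\max_{0\le j\le n}\big\{\tops mj-jt\big\},
\end{equation}
and any $j$ with $m_{(j)}\ge t\ge m_{(j+1)}$ is a maximizer. This is the finite form of the dual formula for conditional value-at-risk \citep{RR14}. We use it, as \citet{MU22} do, to pass between a rank and a threshold.

\begin{Def}[Threshold]
For $m\in\R^n_+$ with $\sum_ym_y\le1$ put
\[
\tau_j(m)=\frac{1-\tops mj}{s-j}\quad(0\le j<s),\qquad \tau(m)=\min_{0\le j<s}\tau_j(m).
\]
\end{Def}

The function $\tau$ is continuous and takes values in $[0,1/s]$.

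\begin{Lem}[Characterization of the Threshold]\label{lem:thr}
Let $m\in\R^n_+$ and $\sum_ym_y\le1$.
\begin{itemize}
\item[(i)] If $h$ entries of $m$ exceed $\tau(m)$, then $h<s$ and $\tau(m)=\tau_h(m)$.
\item[(ii)] If $0\le h<s$ and $m_{(h)}\ge\tau_h(m)\ge m_{(h+1)}$, then $\tau(m)=\tau_h(m)$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) Let $h$ be the smallest index minimizing $\tau_j$. For $1\le j<s$ we have $(s-j+1)\tau_{j-1}=m_{(j)}+(s-j)\tau_j$. If $h\ge1$, then $\tau_{h-1}>\tau_h$ gives $m_{(h)}>\tau_h$. If $h<s-1$, then $\tau_h\le\tau_{h+1}$ gives $m_{(h+1)}\le\tau_h$. If $h=s-1$, then $m_{(s)}\le1-\tops m{s-1}=\tau_h$. Hence exactly $h$ entries exceed $\tau(m)$.

(ii) Put $t=\tau_h$. By \eqref{eq:dual}, $\tops mj-jt\le\tops mh-ht=1-st$. Therefore $\tau_j\ge t$ for every $j<s$.
\end{proof}

\begin{Def}[Heavy Labels and Condensation]
Let $p\in\Delta$ and $\tau=\tau(p)$. The labels in $H(p)=\{y\mid p_y>\tau\}$ are called \emph{heavy}. With $h=|H(p)|$, the \emph{condensation} of $p$ is the distribution
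\[
p^*=\big(p_{(1)},\dots,p_{(h)},\underbrace{\tau,\dots,\tau}_{s-h},0,\dots,0\big).
\]
The \emph{fiber} of $p$ is the convex set
\[
\cF(p)=\big\{q\in\Delta\;\big|\;q_y=p_y\text{ for }y\in H(p),\ \ q_y\le\tau\text{ for }y\notin H(p)\big\}.
\]
\end{Def}

By Lemma~\ref{lem:thr}(ii), a vector $m\ge0$ of total mass at most one has threshold $\tau(p)$ whenever it agrees with $p$ on $H(p)$ and is at most $\tau(p)$ elsewhere. In particular, $q^*=p^*$ for all $q\in\cF(p)$. Moreover, \eqref{eq:dual} with $t=p_y$ shows that every heavy label $y$ satisfies
\begin{equation}\label{eq:heavy}
\sum_z\min\{p_z,p_y\}=1-\sum_z[p_z-p_y]_+\le(s-h)\tau+hp_y\le sp_y .
\end{equation}

\begin{Th}[Condensation Formula]\label{th:cond}
A symmetric loss has $\sigma(\cR)\le s$ if and only if
\begin{equation}\label{eq:cond}
G(p)=G(p^*)\quad\text{for all }p\in\Delta .
\end{equation}
In this case $G$ is constant on every fiber.
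\end{Th}
\begin{proof}
We use majorization (see Appendix~\ref{app:back}). The top sums of $p^*$ equal those of $p$ for $j\le h$. They then increase by $\tau$ at each step and reach $1$ at $j=s$. Hence $p^*$ majorizes $p$, and $G(p^*)\le G(p)$.

Let $q$ be any $s$-sparse distribution that majorizes $p$. The sequence $j\mapsto\tops qj$ is concave, is at least $\tops pj$ for $j\le h$, and equals $1$ at $j=s$. Hence $q$ majorizes $p^*$.

Suppose that $\sigma(\cR)\le s$, and take a decomposition \eqref{eq:mix}. Let $q_i^\downarrow$ be the decreasing rearrangement of $q_i$, and put $\bar q=\sum_i\lambda_iq_i^\downarrow$. This distribution is $s$-sparse, and $\tops{\bar q}j=\sum_i\lambda_i\tops{q_i}j\ge\tops pj$. So $\bar q$ majorizes $p^*$, and
\begin{equation}\label{eq:chain}
G(p)=\sum_i\lambda_iG(q_i^\downarrow)\le G(\bar q)\le G(p^*)\le G(p).
\end{equation}
Conversely, $p$ is a convex combination of permutations of $p^*$. Under \eqref{eq:cond} this combination satisfies \eqref{eq:mix}. The last assertion holds because the condensation is constant on a fiber.
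\end{proof}

\begin{rem}[Earlier uses of condensation]
The threshold $\tau$ is familiar from sampling with capped inclusion probabilities \citep{FC03}. The vector $p^*$ appears in the $k$-support norm of \citet{AFS12}. \citet{KTR22} use its minimality in the majorization order to convexify permutation-invariant sets of sparse vectors. Theorem~\ref{th:cond} applies this argument to Bayes risks.
\end{rem}

\begin{Prop}[Support Number and Feasible Subspaces]\label{prop:equal}
Every finite symmetric loss satisfies $k(\cR)=\sigma(\cR)-1$.
\end{Prop}
\begin{proof}
Each nonempty $Q_r$ is a polytope on which $G$ is linear. A vertex $q$ of $Q_r$ has $\mu_{Q_r}(q)=0$, so $\|q\|_0\le k(\cR)+1$. Decomposing $p\in Q_r$ into vertices gives $\sigma(\cR)\le k(\cR)+1$.

For the reverse inequality, put $s=\sigma(\cR)$ and let $p\in Q_r$. We need $\mu_{Q_r}(p)\ge\|p\|_0-s$, and may assume $\|p\|_0>s$. Then $\tau=\tau(p)>0$. Since $\sum_y\min\{p_y,\tau\}=s\tau$, at most $s-1$ entries are at least $\tau$. Thus at least $\|p\|_0-s+1$ entries lie in $(0,\tau)$. Small perturbations of these entries with zero sum stay in $\cF(p)$. By Theorem~\ref{th:cond} and Remark~\ref{rem:segment}, they stay in $Q_r$. They span a space of dimension at least $\|p\|_0-s$.
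\end{proof}

\section{Calibration as Recovery of Heavy Labels}\label{sec:recovery}
This section constructs a convex surrogate whose minimizers reveal the heavy labels and their exact probabilities. We first describe a sequential search. Then we express it as a convex minimization problem and define the link. Throughout, $s\in[n]$ is fixed and
\[
K=4s-1,\qquad \varepsilon=\frac1{K(K+2)} .
\]

\subsection{The Scan}
Place the labels on a circle and travel around it repeatedly. On lap $l$, passing label $z$ costs $2^lp_z$. Each step spends a given budget and then stops. A label at which we stop is recorded and costs nothing afterwards. If a whole lap does not exhaust the budget, the budget is lowered to the amount actually spent. This last rule crosses any range of scales in a single step. The procedure is systematic sampling \citep{Madow49} combined with the doubling trick. We need a smooth version of it.

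Choose disjoint closed intervals $J_1,\dots,J_n\subset(0,1)$, and a closed interval $I_z$ of positive length in the interior of each $J_z$. The sets $I_z+l$, $l=0,1,\dots$, are called the \emph{copies} of $z$. Choose infinitely differentiable functions $\kappa_z:\R\to\R_+$ and $a_z,b_z,\chi:\R\to[0,1]$ such that
\begin{itemize}
\item $\kappa_z$ vanishes outside $I_z+\Z$ and has integral $2^l$ over $I_z+l$;
\item $a_z=1$ on $I_z+\Z$, and $a_z=0$ outside $J_z+\Z$;
\item $b_z=1$ on $J_z+\Z$, and $b_yb_z=0$ for $y\ne z$;
\item $\chi=1$ on $[0,1/2]$, and $\chi=0$ on $[1,\infty)$.
\end{itemize}
Let $g(\xi)=1-\varepsilon\xi-[\xi-1]_+^3$. This function is $C^2$ and satisfies
\[
g'\le-\varepsilon,\qquad g(0)=1,\qquad g(1)=1-\varepsilon,\qquad g(2)<0 .
\]

\begin{Def}[Scan]\label{def:scan}
A \emph{scan} is a vector of step lengths $x\in[0,2]^K$. For $0\le j\le K$, its \emph{positions}, \emph{budgets}, and \emph{marks} are
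\[
t_j=\sum_{i=1}^jx_i,\qquad \theta_j=\prod_{i=1}^j[g(x_i)]_+,\qquad A_{j,z}=\sum_{i=1}^j2^{j-i}a_z(t_i).
\]
The \emph{load} of label $z$ in step $j\in[K]$ is
\[
w_{j,z}=\chi(A_{j-1,z})\int_{t_{j-1}}^{t_j}\kappa_z(t)\,dt .
\]
The scan is \emph{balanced} for $p\in\Delta$ if
\begin{equation}\label{eq:bal}
\Big|\sum_zp_zw_{j,z}-\theta_j\Big|\le\varepsilon\theta_j\quad\text{for every }j\in[K]\text{ with }\theta_{j-1}>0 .
\end{equation}
\end{Def}

Note that $1=\theta_0\ge\theta_1\ge\dots\ge\theta_K\ge0$.

\begin{rem}[Role of the marks]
A stop near the boundary of a copy may remove a label only partly. If this could happen repeatedly, one label could absorb all the steps. The inequality $A_{j,z}\ge2A_{j-1,z}$ prevents it, since a partial removal becomes complete one step later.
\end{rem}

\begin{Prop}[Detection of Heavy Labels]\label{prop:detect}
Let $x$ be balanced for $p$, and let $y\in H(p)$. Then there is $j\in[K]$ with $t_j\in J_y+\Z$ and $p_y\le3\theta_j$.
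\end{Prop}
\begin{proof}
See Appendix~\ref{app:detect}.
\end{proof}

\subsection{The Scan as a Convex Minimization Problem}
We attach to each stop a variable $v_j$, which measures the probability of the label found there. Let $u=(x,v)$ range over the box $\cB=[0,2]^K\times[0,1]^K$. For $j\in[K]$ and $z\in[n]$ define
\begin{align}
F_{j,z}(u)&=\theta_{j-1}^{\,6j}\int_0^{x_j}\bigg(\chi(A_{j-1,z})\int_{t_{j-1}}^{t_{j-1}+\xi}\kappa_z(t)\,dt-\theta_{j-1}\,g(\xi)\bigg)d\xi ,\label{eq:F1}\\
F_{K+j,z}(u)&=\theta_j^{\,6K+6}\big(v_j-b_z(t_j)\big)^2 ,\label{eq:F2}
\end{align}
and, for a parameter $\eta\in(0,1)$,
\[
\Phi_z(u)=\sum_{i=1}^{2K}\eta^iF_{i,z}(u).
\]
The term $F_{i,z}$ depends only on $u_1,\dots,u_i$. It is convex in $u_i$, but need not be jointly convex. The factors $\eta^i$ let the curvature of earlier terms compensate for this. The powers of the budgets keep the compensation valid as a budget tends to zero.

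\begin{Prop}[Convex Formulation of the Scan]\label{prop:convex}
There is $\eta>0$, not depending on $p$, with the following properties.
\begin{itemize}
\item[(i)] Each $\Phi_z$ is $C^2$ and convex on $\cB$.
\item[(ii)] Let $p\in\Delta$, and let $(x,v)$ minimize $\sum_zp_z\Phi_z$ over $\cB$. Then $x$ is balanced for $p$, and $v_j=\sum_zp_zb_z(t_j)$ whenever $\theta_j>0$.
\end{itemize}
\end{Prop}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

It remains to remove the box constraint. Add a constant so that all $\Phi_z$ are nonnegative on $\cB$, and let $\Lambda>0$ be a common Lipschitz constant for them. Define
\begin{equation}\label{eq:L}
L_z(u)=\min_{u'\in\cB}\big\{\Phi_z(u')+2\Lambda\|u-u'\|_2\big\},\qquad u\in\R^{2K}.
\end{equation}
As an infimal convolution, $L_z$ is convex and Lipschitz. Let $\pi$ be the Euclidean projection onto $\cB$. For $u'\in\cB$, both $\|\pi(u)-u'\|_2$ and $\|u-\pi(u)\|_2$ are at most $\|u-u'\|_2$. Therefore
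\begin{equation}\label{eq:coercive}
L_z(u)\ge\Phi_z(\pi(u))+\Lambda\|u-\pi(u)\|_2,\qquad L_z=\Phi_z\ \text{ on }\cB .
\end{equation}
Thus $\ip p{L(\cdot)}$ is coercive, and its minimizers are exactly those described in Proposition~\ref{prop:convex}(ii).

\subsection{Decoding}
\begin{Prop}[Continuous Decoder]\label{prop:decode}
There is a continuous map $D:\R^{2K}\to\Delta$ with the following property. If $u$ minimizes $\ip p{L(\cdot)}$ and $\hat p=D(u)$, then $\hat p+\gamma(\hat p-p)\in\cF(p)$ for all sufficiently small $\gamma\ge0$.
\end{Prop}
\begin{proof}
Write $\pi(u)=(x,v)$ and put
\[
\tilde m_y=\max_{j\in[K]}\min\{v_jb_y(t_j),\,3\theta_j\},\qquad m=\frac{\tilde m}{\max\{1,\sum_y\tilde m_y\}},\qquad \omega_y=[\tau(m)-m_y]_+ .
\]
These vectors are continuous in $u$. Lemma~\ref{lem:thr}(i) and $n\ge s$ give
\[
\sum_y(m_y+\omega_y)=\tops mh+(n-h)\tau(m)\ge1 .
\]
Hence there is $\rho\in[0,1]$ with $m+\rho\omega\in\Delta$, and we set $D(u)=m+\rho\omega$. Where $\omega\neq0$, the number $\rho$ is unique and continuous. Since $\rho$ is bounded, $D$ is also well defined and continuous where $\omega=0$.

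Now let $u$ be a minimizer for $p$. If $\theta_j>0$, Proposition~\ref{prop:convex} gives $v_jb_y(t_j)=p_yb_y(t_j)^2\le p_y$. Indices with $\theta_j=0$ contribute zero to $\tilde m$. So $m=\tilde m\le p$. By Proposition~\ref{prop:detect}, $m_y=p_y$ for every $y\in H(p)$. Consequently $\tau(m)=\tau(p)$, and
\[
p\in\{q\in\Delta\mid m\le q\le m+\omega\}\subseteq\cF(p).
\]
If $\rho\in\{0,1\}$, comparing total masses gives $\hat p=p$. Otherwise $m_y<\hat p_y<m_y+\omega_y$ when $\omega_y>0$, and $\hat p_y=p_y$ when $\omega_y=0$. In both cases $\hat p+\gamma(\hat p-p)$ stays in the displayed set for small $\gamma\ge0$.
\end{proof}

\subsection{Dimension of Symmetric Losses}
\begin{Th}[Convex Calibration Dimension of Symmetric Losses]\label{th:main}
The surrogate \eqref{eq:L}, of dimension $8s-2$, is calibrated for every symmetric loss with $\sigma(\cR)\le s$. Consequently, every symmetric loss satisfies
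\[
\sigma(\cR)-1\;\le\;\CC(\cR)\;\le\;\min\{n-1,\;8\sigma(\cR)-2\}.
\]
If $\cR$ is finite, this reads
\[
k(\cR)\;\le\;\CC(\cR)\;\le\;\min\{n-1,\;8k(\cR)+6\}.
\]
\end{Th}
\begin{proof}
Let $\psi(u)$ be the lexicographically smallest prediction that is optimal at $D(u)$. Fix $p$ and a sequence with $\ip p{L(u_i)}\to B(p)$. By \eqref{eq:coercive} and the compactness of $\cR$, every subsequence has a further subsequence along which $u_i\to u$ and $\psi(u_i)\to r\in\cR$.

By continuity, $u$ is a minimizer for $p$, and $r$ is optimal at $\hat p=D(u)$. By Proposition~\ref{prop:decode}, either $\hat p=p$, or $\hat p$ is a relative interior point of a segment in $\cF(p)$ with endpoint $p$. Theorem~\ref{th:cond} and Remark~\ref{rem:segment} show that $r$ is optimal at $p$. Hence $\ip p{\psi(u_i)}\to G(p)$ along the whole sequence, which is calibration.

The displayed bounds follow by taking $s=\sigma(\cR)$ and using Propositions~\ref{prop:lower} and~\ref{prop:equal}.
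\end{proof}

\begin{rem}[Computing the bounds]
Suppose that a finite permutation-invariant loss is given by one increasingly ordered rational vector $r$ from each orbit. For decreasingly ordered $p$, the value $G(p)$ is the least of the numbers $\ip pr$. Fix $h<s$ and consider the polytope of ordered $p$ with $p_{(h)}\ge\tau_h(p)\ge p_{(h+1)}$. By Lemma~\ref{lem:thr}, these polytopes cover all ordered distributions, and $p^*$ is affine in $p$ on each of them. Maximizing $G(p)-\ip{p^*}r$ over such a polytope is a linear program. Formula \eqref{eq:cond} holds exactly when none of these programs has a positive value. Thus $\sigma(\cR)$, and with it a constant-factor approximation of $\CC(\cR)$, is computable in time polynomial in the size of this description.
\end{rem}

The symmetry assumption can be relaxed to allow several types of labels, for instance several tiers of misclassification costs.

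\begin{Cor}[Several Types of Labels]\label{cor:types}
Let $[n]$ be partitioned into $T$ blocks, and let $G$ be invariant under permutations within each block. Then
\[
\sigma(\cR)-1\le\CC(\cR)\le T\,(8\sigma(\cR)-1).
\]
\end{Cor}
\begin{proof}
Write $p=(\alpha_1p^1,\dots,\alpha_Tp^T)$, where $\alpha_i$ is the mass of block $i$ and $p^i$ is a distribution on it. In block $i$, let $s$ be the smaller of $\sigma(\cR)$ and the block size. Rearranging within blocks preserves block masses, so \eqref{eq:chain} applies with majorization in each block. It gives $G(p)=G(\alpha_1(p^1)^*,\dots,\alpha_T(p^T)^*)$. Hence $G$ is constant on the product of the sets $\alpha_i\cF(p^i)$.

Give each block its own surrogate $L^i$ and decoder $D^i$, and add a variable $a\in\R^T$. A label $z$ in block $i$ incurs the loss $L^i_z(u^i)+\|a-e_i\|_2^2$, where $e_i$ is the $i$th unit vector. Decode by weighting the distributions $D^i(u^i)$ with the projection of $a$ onto the simplex. Along a minimizing sequence, $a\to\alpha$, and $u^i$ is minimizing for $p^i$ whenever $\alpha_i>0$. Blocks with $\alpha_i=0$ receive vanishing weight. The proof of Theorem~\ref{th:main} now applies with the product of fibers in place of $\cF(p)$.
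\end{proof}

\section{Case Studies}\label{sec:cases}
This section computes the support number of three families of losses from the Condensation Formula. In each case $h$ and $\tau$ refer to the condensation of $p$. The inequality $G(p^*)\le G(p)$ always holds, so only its reverse has to be checked.

\subsection{Set-Valued Classification}
A prediction is a set $S\subseteq[n]$, possibly empty. Its cost is $\mathbf 1\{y\notin S\}+c(|S|)$, where $c$ is convex, $c(0)=0$, and $\lambda=c(1)\in(0,1)$. A linear $c$ leads to the thresholded sets of \citet{SLW19}. Here
\[
G(p)=1-\max_{0\le j\le n}\{\tops pj-c(j)\},\qquad \sigma(\cR)=\min\{n,\lceil1/\lambda\rceil\}.
\]
To verify the second formula, first let $s\ge1/\lambda$. Then $\tau\le\lambda$, and every increment of $c$ is at least $\lambda$. The maximum for $p^*$ is therefore attained at some $j\le h$, where the top sums of $p$ and $p^*$ agree. So $G(p)\le G(p^*)$.

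Now let $s<\min\{n,1/\lambda\}$, and let $p$ be uniform on $s+1$ labels. Then $p^*$ is uniform on $s$ labels. Each term of the maximum for $p$ is strictly below some term for $p^*$: compare $j=0$ with $1$, an index $1\le j\le s$ with itself, and $j>s$ with $s$. So $G(p)>G(p^*)$.

\begin{Prop}[A Factor of Two Is Necessary]\label{prop:two}
If $n\ge2\lceil1/\lambda\rceil-1$, then the set-valued loss satisfies $\CC(\cR)\ge2k(\cR)$.
\end{Prop}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\subsection{Shortlists with a Fallback}
A prediction is an ordered list of $j\le N$ distinct labels, where $1\le N\le n$. The entries are checked one at a time, at unit cost, until the true label is found. If the list does not contain it, a fallback of integer cost $M\ge2$ is used. Whether an entry is worth checking depends on its probability relative to the mass not yet checked. Labels of arbitrarily small probability can therefore matter.

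Put $T_i(p)=1-\tops pi$ and $E_j(p)=\sum_{i=0}^{j-1}T_i(p)+MT_j(p)$. Then
\[
G(p)=\min_{0\le j\le N}E_j(p),\qquad E_{j+1}(p)-E_j(p)=T_j(p)-Mp_{(j+1)} .
\]
We claim that $\sigma(\cR)=\min\{n,N+M-1\}$.

Let $s=N+M-1\le n$. For $h\le j<N$, the increment of $E_j(p^*)$ is $(s-j-M)\tau\ge0$. The minimum for $p^*$ is thus attained at some $j\le h$, and $G(p)\le G(p^*)$.

Now let $s<\min\{n,N+M-1\}$ and put $h=\min\{N,s\}-1$, so that $1\le s-h<M$. Take $p_i=2\cdot3^{-i}$ for $i\le h$, and spread the remaining mass $3^{-h}$ evenly over $s-h+1$ labels. By Lemma~\ref{lem:thr}(ii), $p^*$ spreads this mass over $s-h$ labels. The increments of $E_j(p^*)$ are negative for $0\le j\le h$. Hence $E_j(p)=E_j(p^*)>G(p^*)$ for $j\le h$. For $j>h$ we have $E_j(p)>E_j(p^*)$, because $T_i(p)\ge T_i(p^*)$ with strict inequality at $i=h+1$. So $G(p)>G(p^*)$.

\subsection{Top-\texorpdfstring{$N$}{N} Classification with Rejection}
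A prediction is either a set $S$ of exactly $N<n$ labels, with cost $\mathbf 1\{y\notin S\}$, or a rejection, with cost $\alpha\in(0,1)$. Thus $G(p)=\min\{\alpha,1-\tops pN\}$.

For $N=1$ we have $\sigma(\cR)=\min\{n,\lceil1/(1-\alpha)\rceil\}$. Indeed, let $s\ge1/(1-\alpha)$. If $h\ge1$, then $p$ and $p^*$ have the same largest entry, and if $h=0$, then $G(p^*)=\alpha$. For $s<\min\{n,1/(1-\alpha)\}$, the uniform distribution on $s+1$ labels violates \eqref{eq:cond}.

For $N\ge2$ we have $\sigma(\cR)=n$. Take $s=n-1$ and $0<\gamma<\min\{\alpha,1/2\}$. Give one label the mass $1-\gamma$, and spread $\gamma$ evenly over the others. Condensation spreads $\gamma$ over $n-2$ labels, which strictly decreases $G$. Thus rejection saves no outputs once the predicted set must contain two labels.

\subsection{Summary}
Table~\ref{tab} lists the consequences of Theorem~\ref{th:main} and Proposition~\ref{prop:two}.

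\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Loss & Support number $\sigma$ & Lower bound & Upper bound\\ \hline
Set-valued & $\lceil1/\lambda\rceil$ & $2\sigma-2$ & $8\sigma-2$\\ \hline
Shortlist with fallback & $N+M-1$ & $\sigma-1$ & $8\sigma-2$\\ \hline
Top-$1$ with rejection & $\lceil1/(1-\alpha)\rceil$ & $\sigma-1$ & $8\sigma-2$\\ \hline
Top-$N$ with rejection, $N\ge2$ & $n$ & $n-1$ & $n-1$\\ \hline
\end{tabular}
\caption{Bounds on the convex calibration dimension for fixed loss parameters and large $n$.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
This paper showed that the feasible subspace bound determines the convex calibration dimension of every finite symmetric loss up to a constant factor (Theorem~\ref{th:main}). The support number plays the same role for infinite prediction sets. The Condensation Formula reduces all these losses to the recovery of heavy labels, and one convex surrogate performs this recovery.

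Two questions remain. The optimal coefficient of $k$ lies between $2$ and $8$, and we do not know its value. Also, our result concerns dimension only. The weights of the surrogate vary over many orders of magnitude and depend on $n$, and we make no claim about its conditioning or its sample complexity.

\appendix
\section{Appendices}

\subsection{Theoretical Background}\label{app:back}
The proofs rely on the following classical facts.

\paragraph{Majorization \citep{MOA11}.}
For $p,q\in\Delta$, we say that $q$ \emph{majorizes} $p$ if $\tops qj\ge\tops pj$ for all $j$. This holds if and only if $p$ is a convex combination of permutations of $q$. In that case $G(q)\le G(p)$ for every concave, permutation-invariant $G$.

\paragraph{Theorem of the alternative \citep[Theorem 21.1]{Rock70}.}
Let $f_1,\dots,f_m$ be finite convex functions on a convex set $\cU$. Either they are all negative at some point of $\cU$, or some convex combination of them is nonnegative on all of $\cU$.

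\paragraph{Helly's theorem \citep[Theorem 21.6]{Rock70}.}
A finite family of convex sets in $\R^d$ has a common point if each subfamily of at most $d+1$ sets has one.

\paragraph{Continuity of the surrogate Bayes risk.}
The function $B$ in Definition~\ref{def:cal} is finite and nonnegative. As an infimum of linear functions, it is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous \citep[Theorem 10.2]{Rock70}. Hence $B$ is continuous on $\Delta$.

\paragraph{Borsuk--Ulam theorem \citep{Mat03}.}
Let $\Sigma$ be a sphere centered at the origin of an $(m+1)$-dimensional normed space, and let $d\le m$. Every continuous $f:\Sigma\to\R^d$ satisfies $f(\zeta)=f(-\zeta)$ for some $\zeta\in\Sigma$.

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
Let $L$ be a calibrated convex surrogate of dimension $d$, with link $\psi$. We may assume $d+1\le n$. In this proof, ``sparse'' means $(d+1)$-sparse. The set
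\[
Z=\operatorname{conv}\{(q,b)\mid q\in\Delta\text{ sparse},\ 0\le b\le B(q)\}
\]
is compact and contains $\Delta\times\{0\}$. We claim that $(p,B(p))\in Z$ for every $p\in\Delta$.

Suppose not, and separate $(p,B(p))$ strictly from $Z$ by a linear functional that is larger at this point. Since $(p,0)\in Z$, the coefficient of the last coordinate is positive. Constants are linear functions on $\Delta$, so after normalization there is $a\in\R^n$ with
\[
\ip pa<B(p),\qquad \ip qa>B(q)\ \text{ for every sparse }q .
\]
Consider the convex sets $\cU_y=\{u\in\cU\mid L_y(u)<a_y\}$. If at most $d+1$ of them had no common point, the theorem of the alternative would give a sparse $q$ with $B(q)\ge\ip qa$, which is impossible. By Helly's theorem, all the sets $\cU_y$ have a common point. Then $B(p)<\ip pa$, a contradiction. This proves the claim.

Thus $p=\sum_i\lambda_iq_i$ with sparse $q_i$, weights $\lambda_i>0$, and $B(p)\le\sum_i\lambda_iB(q_i)$. Let $(u_l)$ be a minimizing sequence for $p$. Then
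\[
\sum_i\lambda_i\big(\ip{q_i}{L(u_l)}-B(q_i)\big)\le\ip p{L(u_l)}-B(p)\to0 .
\]
Each summand is nonnegative, so $(u_l)$ is minimizing for every $q_i$. Calibration gives
\[
G(p)=\lim_l\ip p{\psi(u_l)}=\sum_i\lambda_i\lim_l\ip{q_i}{\psi(u_l)}=\sum_i\lambda_iG(q_i).
\]
Hence $\sigma(\cR)\le d+1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:detect}}\label{app:detect}
\begin{proof}
Put $\beta=(1+\varepsilon)/(1-\varepsilon)^K$. By Bernoulli's inequality,
\begin{equation}\label{eq:beta}
\frac{1-\varepsilon}{\beta}\ge(1-\varepsilon)^{K+2}>1-(K+2)\varepsilon=\frac{K-1}{K}.
\end{equation}
In particular, $\beta<3/2$, since $K\ge3$. Note that $p_y>0$, because $y$ is heavy.

\medskip\noindent\emph{Step 1: the budget stays large until $y$ is found.}
Let $R_j$ be the number of copies of $y$ contained in $[0,t_j]$. We claim that if none of $t_0,\dots,t_{j-1}$ lies in $J_y+\Z$, then
\begin{equation}\label{eq:inv}
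\theta_j\ge\frac{(1-\varepsilon)^j}{1+\varepsilon}\;2^{R_j-1}p_y>0 .
\end{equation}
For $j=0$ this holds because $\theta_0=1$ and $R_0=0$. Let $j\ge1$ and assume \eqref{eq:inv} for $j-1$. Then \eqref{eq:bal} applies to step $j$. Also $A_{j-1,y}=0$, and $t_{j-1}$ lies in no copy of $y$.

If $R_j>R_{j-1}$, then the copy $I_y+R_j-1$ lies in $[t_{j-1},t_j]$. Therefore
\[
2^{R_j-1}p_y\le p_yw_{j,y}\le(1+\varepsilon)\theta_j .
\]
If $R_j=R_{j-1}$, then $x_j<1$, because $[t_{j-1},t_{j-1}+1]$ contains a whole copy of $y$. Therefore $\theta_j\ge(1-\varepsilon)\theta_{j-1}$. In both cases \eqref{eq:inv} follows.

Suppose that some position lies in $J_y+\Z$, and let $t_j$ be the first one. Then $j\ge1$, and \eqref{eq:inv} gives $p_y\le2\beta\theta_j\le3\theta_j$, as required. It remains to exclude the case in which there is no such position.

In that case all budgets are positive. Define the total \emph{share} of a label $z$ by
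\[
P_z=\sum_{j=1}^K\frac{p_zw_{j,z}}{\theta_j}.
\]
Summing \eqref{eq:bal} over the steps gives
\begin{equation}\label{eq:total}
\sum_zP_z\ge(1-\varepsilon)K .
\end{equation}

\medskip\noindent\emph{Step 2: a bound proportional to $p_z$.}
Write $R=R_K$. The position $t_K$ precedes the copy $I_y+R$, so $t_K<R+1$. Hence $\sum_jw_{j,z}\le2^{R+1}$ for every $z$, and $\sum_jw_{j,y}\le2^R$. By \eqref{eq:inv}, all budgets are at least $\theta_K\ge2^{R-1}p_y/\beta$. It follows that
\begin{equation}\label{eq:light}
P_z\le4\beta\,\frac{p_z}{p_y}\quad\text{for every }z,\qquad P_y\le2\beta .
\end{equation}

\medskip\noindent\emph{Step 3: a bound independent of $p_z$.}
Fix $z$, and let $i\in[K]$ be the last step with $\chi(A_{i-1,z})>0$. Such a step exists because $A_{0,z}=0$. Later steps contribute nothing to $P_z$. By \eqref{eq:bal}, step $i$ contributes at most $1+\varepsilon$.

We have $A_{i-1,z}<1$, and the marks at least double at each step. So $A_{j,z}<1/2$ for $j<i-1$, and the factor $\chi$ equals $1$ in steps $1,\dots,i-1$. Moreover, none of $t_0,\dots,t_{i-1}$ lies in a copy of $z$. Each copy that meets $[0,t_{i-1}]$ is therefore contained in a single one of these steps.

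If there is no such copy, these steps contribute nothing. Otherwise, let $I_z+l$ be the last such copy, and let $j$ be its step. Then $2^lp_z\le(1+\varepsilon)\theta_j$ by \eqref{eq:bal}. The earlier copies lie in steps with budgets at least $\theta_j$. Steps $1,\dots,i-1$ thus contribute at most $2^{l+1}p_z/\theta_j\le2(1+\varepsilon)$. Altogether,
\begin{equation}\label{eq:any}
P_z\le3(1+\varepsilon)\le4\beta .
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Combining \eqref{eq:total}, \eqref{eq:light}, \eqref{eq:any}, and \eqref{eq:heavy}, we obtain
\[
(1-\varepsilon)K\le2\beta+4\beta\sum_{z\ne y}\min\Big\{1,\frac{p_z}{p_y}\Big\}\le\beta\big(2+4(s-1)\big)=\beta(K-1).
\]
This contradicts \eqref{eq:beta}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}
\begin{proof}
We write $\partial_a$ for the derivative with respect to $u_a$. The constants $C$ and $C'$ may depend on $n$, $s$, and the chosen smooth functions. They do not depend on $u$, $z$, $p$, or $\eta$.

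\medskip\noindent\emph{Step 1: derivative bounds.}
For an integer $l\ge3$, the function $\theta_j^l=\prod_{i\le j}[g(x_i)]_+^l$ is $C^2$. Up to two differentiations lower the exponent of each factor by at most two, and on $\cB$ each factor lies in $[0,1]$. Thus this function and its first and second derivatives are bounded on $\cB$ by a constant times $\theta_j^{l-2}$.

The function \eqref{eq:F1} is a sum of two $C^2$ functions multiplied by $\theta_{j-1}^{6j}$ and $\theta_{j-1}^{6j+1}$, respectively. The function \eqref{eq:F2} is a smooth function multiplied by $\theta_j^{6K+6}$. Hence all terms are $C^2$. Since $\cB$ is compact, every partial derivative $\partial$ of order one or two satisfies
\begin{equation}\label{eq:der}
|\partial F_{j,z}|\le C\theta_{j-1}^{\,6j-2},\qquad|\partial F_{K+j,z}|\le C\theta_j^{\,6K+4}\qquad\text{on }\cB .
\end{equation}

\medskip\noindent\emph{Step 2: convexity.}
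For $j\in[K]$ put $\nu_j=\theta_{j-1}^{3j+1/2}$ and $\nu_{K+j}=\theta_j^{3K+3}$. We claim that, for every $i\in[2K]$,
\begin{equation}\label{eq:hess}
\partial_i^2F_{i,z}\ge\varepsilon\nu_i^2,\qquad|\partial_a\partial_bF_{i,z}|\le C\nu_a\nu_b\quad\text{for }a,b\le i,\ (a,b)\ne(i,i).
\end{equation}
For $i=j\le K$, we have
\[
\partial_j^2F_{j,z}=\theta_{j-1}^{6j}\big(\chi(A_{j-1,z})\kappa_z(t_j)-\theta_{j-1}g'(x_j)\big)\ge\varepsilon\theta_{j-1}^{6j+1}=\varepsilon\nu_j^2 .
\]
For the other pairs, $a+b\le2j-1$. The budgets are nonincreasing and at most one, so $\nu_a\nu_b\ge\theta_{j-1}^{3a+3b+1}\ge\theta_{j-1}^{6j-2}$. Now apply \eqref{eq:der}.

For $i=K+j$, we have $\partial_i^2F_{i,z}=2\nu_i^2$. The term depends only on the coordinates with indices in $[j]\cup\{i\}$. For two such indices, not both equal to $i$, we have $\nu_a\nu_b\ge\theta_j^{6K+7/2}\ge\theta_j^{6K+4}$. Again apply \eqref{eq:der}. This proves \eqref{eq:hess}.

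Let $e\in\R^{2K}$, and put $\zeta_a=\nu_a|e_a|$ and $S_i=\sum_{a<i}\zeta_a$. We use $2C\zeta_iS_i\le\frac\varepsilon2\zeta_i^2+\frac{2C^2}{\varepsilon}S_i^2$ and $S_i^2\le2K\sum_{a<i}\zeta_a^2$. By \eqref{eq:hess},
\[
e^\top\nabla^2F_{i,z}\,e\ \ge\ \varepsilon\zeta_i^2-2C\zeta_iS_i-CS_i^2\ \ge\ \frac\varepsilon2\zeta_i^2-C'\sum_{a<i}\zeta_a^2 .
\]
Multiplying by $\eta^i$ and summing over $i$ gives
\[
e^\top\nabla^2\Phi_z\,e\ \ge\ \sum_{a=1}^{2K}\eta^a\Big(\frac\varepsilon2-2KC'\eta\Big)\zeta_a^2 .
\]
Choose $\eta$ so small that $4KC'\eta\le\varepsilon$ and $2KC\eta\le\varepsilon$. Then (i) holds.

\medskip\noindent\emph{Step 3: optimality conditions.}
Let $(x,v)$ minimize $\Phi=\sum_zp_z\Phi_z$ over $\cB$. Fix $j\in[K]$ with $\theta_{j-1}>0$, and put $W_j=\sum_zp_zw_{j,z}\ge0$.

Besides $F_{j,z}$, the terms that depend on $x_j$ are $F_{i,z}$ with $j<i\le K$ and $F_{K+i,z}$ with $j\le i\le K$. By \eqref{eq:der}, the derivative of each of them in $x_j$ is at most $C\theta_j^{6j+4}\le C\theta_{j-1}^{6j}\theta_j$ in absolute value. Their weights are at most $\eta^{j+1}$. Hence
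\begin{equation}\label{eq:foc}
\partial_j\Phi=\eta^j\theta_{j-1}^{6j}\big(W_j-\theta_{j-1}g(x_j)+\delta_j\big),\qquad|\delta_j|\le2KC\eta\,\theta_j\le\varepsilon\theta_j .
\end{equation}
If $x_j=0$, then $W_j=0$ and $\theta_j=\theta_{j-1}$, so $\partial_j\Phi<0$. This contradicts minimality. If $g(x_j)<0$, then $\theta_j=\delta_j=0$, so $\partial_j\Phi>0$. Since $x_j>0$, this also contradicts minimality.

Therefore $g(x_j)\ge0$ and $0<x_j<2$. It follows that $\partial_j\Phi=0$ and $\theta_{j-1}g(x_j)=\theta_j$. Now \eqref{eq:foc} gives $|W_j-\theta_j|\le\varepsilon\theta_j$, which is \eqref{eq:bal}.

Finally, $v_j$ occurs only in the terms $F_{K+j,z}$. If $\theta_j>0$, their expectation is a strictly convex quadratic in $v_j$. Its minimizer is $\sum_zp_zb_z(t_j)\in[0,1]$. This completes the proof of (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}
\begin{proof}
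The topological step is the one used for the topological Radon theorem \citep{BB79,Mat03}. By Proposition~\ref{prop:equal}, $k=k(\cR)=\lceil1/\lambda\rceil-1$. Thus $1\le k<1/\lambda$ and $n\ge2k+1$. Suppose that $L$ is a calibrated convex surrogate of dimension $d\le2k-1$, with link $\psi$.

Fix an integer $i\ge1$. Since $B$ is continuous, the sets $\{p\mid\ip p{L(u)}<B(p)+1/i\}$, $u\in\cU$, form an open cover of $\Delta$. Take a finite subcover, and average its points $u$ with a subordinate partition of unity. By convexity, this gives a continuous map $U_i:\Delta\to\cU$ with
\[
\ip p{L(U_i(p))}\le B(p)+1/i\quad\text{for all }p\in\Delta .
\]

Let $\Sigma$ be the set of vectors $\zeta$ supported on $[2k+1]$ with $\sum_y\zeta_y=0$ and $\|\zeta\|_1=2$. This is a sphere in a normed space of dimension $2k$. The positive and negative parts $\zeta^+$ and $\zeta^-$ are distributions with disjoint supports. The Borsuk--Ulam theorem, applied to $\zeta\mapsto U_i(\zeta^+)$, gives $\zeta_i\in\Sigma$ with
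\[
u_i:=U_i(\zeta_i^+)=U_i(\zeta_i^-).
\]
Pass to a subsequence with $\zeta_i\to\zeta$, and put $p=\zeta^+$ and $q=\zeta^-$. Coordinatewise, $p\le(1+o(1))\zeta_i^+$. Since $L\ge0$,
\[
\ip p{L(u_i)}\le(1+o(1))\big(B(\zeta_i^+)+1/i\big)\to B(p).
\]
The same holds for $q$. As $\cR$ is finite, calibration implies that for large $i$ the set $S$ predicted by $\psi(u_i)$ is optimal at both $p$ and $q$.

The cost $c$ is strictly increasing, so an optimal set is contained in the support of the distribution. The supports of $p$ and $q$ are disjoint, and hence $S$ is empty. However, one of the two supports has at most $k$ labels. That distribution has a label of probability at least $1/k>\lambda$, and predicting this label alone is strictly better than predicting the empty set. This contradiction proves $\CC(\cR)\ge2k$.
\end{proof}

\end{document}
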